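\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\begin{center}
\Large{\bf On the kernels for which confidence bands for a regression function survive arbitrary missing responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kernel confidence bands for a regression function are often calibrated by a Gumbel critical value that depends only on the kernel and the bandwidth. The same value is used when responses are missing at random. We ask whether it is valid uniformly over all such missing mechanisms, and we find that the answer depends on the kernel. Consider the complete-case band, reported wherever enough responses are observed. For the Gaussian, logistic, hyperbolic secant and Laplace kernels, its worst-case coverage tends to the nominal level $1-\alpha$. For every compactly supported Lipschitz kernel, it tends to zero. The first result rests on a sharp inequality: for these kernels, the uniform design maximizes the length in Hotelling's tube formula, up to a boundary term. For a general kernel and selection probabilities bounded below by $p_0$, we identify the limit of the worst-case coverage. For the Epanechnikov kernel it is $(1-\alpha)^{\kappa}$, where $\kappa>1$ for every $p_0<1$ and $\kappa\sim\log(1/p_0)/\sqrt{10}$ as $p_0\to0$.
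\end{abstract}

\section{Introduction}
The maximal deviation of a studentized kernel estimator has a Gumbel limit whose constants involve nothing but the kernel and the bandwidth. Bickel and Rosenblatt (1973) proved this for densities, and Johnston (1982) and Liero (1982) proved it for the regression function $m(x)=E[Y|X=x]$. The result gives confidence bands whose critical value is known before any data are seen. One can instead compute a critical value from the sample, by the tube formula (Sun and Loader (1994)) or by the multiplier bootstrap (Chernozhukov et al.\ (2014)). This paper is about the first kind of band.

\vspace{3mm}\noindent
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^2$. Put $\Delta_i=1$ if $Y_i$ is observed and $\Delta_i=0$ otherwise. We say that the responses are missing at random (MAR) if
\begin{equation}\label{MAR}
(\Delta_1,\dots,\Delta_n)\ \mbox{ and }\ (Y_1,\dots,Y_n)\ \mbox{ are independent given }\ (X_1,\dots,X_n).
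\end{equation}
In the usual special case the triples $(X_i,Y_i,\Delta_i)$ are iid, with selection probability $p(x)=P\{\Delta=1|X=x\}$. For this case Al-Sharadqah and Mojirsheibani (2018) obtained a Gumbel limit for an inverse-weighted estimator with a compactly supported kernel. Their $p$ is unknown, but it is fixed, twice differentiable and bounded away from zero. Their critical value is exactly the one for complete data. Related bands have been given for conditional treatment effects (Lee et al.\ (2017)), for missing covariates (Cai et al.\ (2021)) and for nonignorably missing responses (Mojirsheibani (2022)). These also use a smooth or parametric selection probability.

\vspace{3mm}\noindent
A fixed smooth $p$ is nearly constant over one bandwidth, so this asymptotic theory cannot see the pattern of the missing values. Seasonal or weekly gaps, however, may well occur on the scale of the bandwidth. This suggests a question that we have not found in the literature. \emph{If the standard error is estimated correctly, is the complete-data critical value valid for every pattern of missing responses?}

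\vspace{3mm}\noindent
Theorem \ref{T2} shows that the answer is yes for the Gaussian kernel, the Laplace kernel and all powers of the hyperbolic secant, with no assumption on the mechanism other than (\ref{MAR}). It also shows that the answer is no for every compactly supported Lipschitz kernel. Theorems \ref{T4} and \ref{T5} measure the failure. As a by-product, we obtain the classical Gumbel limit when $p$, the density of $X$ and the conditional variance of $Y$ are merely measurable and bounded above and below.

\vspace{3mm}\noindent
The coverage of a band has long been known to depend on the length of a curve on a sphere; see Hotelling (1939), Naiman (1986) and Sun and Loader (1994), where the design is given. Kuriki and Wynn (2019) minimize this length over designs in parametric regression. Our question requires maximizing it for a kernel smoother, which is done in Theorem \ref{T3}. For the Gaussian kernel, the identity behind that theorem is known. It is the second-order Tweedie formula (Efron (2011)), and it is also the moment map identity for random exponential sums (Malajovich (2022), Mathis (2024)). In a different direction, Aronow and Lopatto (2026) have recently removed design smoothness from the theory of adaptive $L^2$ confidence sets.

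\section{Main results}
\subsection{Preliminaries and background tools}
Fix a constant $B>1$ and a compact interval $J$ that contains $[0,1]$ in its interior. We use the following assumptions.

\vspace{2mm}\noindent
{\bf Assumption (A).} $|Y|\le B$, and $\sigma_0^2(x):=\Var(Y|X=x)\ge 1/B$ on $J$.

\vspace{2mm}\noindent
{\bf Assumption (B).} $X$ has a density $f$ with $1/B\le f\le B$ on $J$.

\vspace{2mm}\noindent
{\bf Assumption (C).} $m$ is twice differentiable on $J$, with $|m'|\le B$ and $|m''|\le B$.

\vspace{2mm}\noindent
{\bf Assumption (D).} The kernel $K$ is an even, Lipschitz probability density on $\mathbb R$, and $K(s)+|K'(s)|\le Ce^{-c|s|}$ a.e.\ for some $c,C>0$.

\vspace{3mm}\noindent
Let $\mathcal P$ be the class of laws of $(X,Y)$ that satisfy (A)--(C); we take $B$ large enough that it is not empty. Assumption (D) is in force throughout. We call $K$ \emph{light-tailed} if $K(s)+|K'(s)|=O(e^{-Ms^2})$ for every $M$. Every compactly supported kernel is light-tailed.

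The bandwidth is $h=n^{-\delta}$. Put
\[
\ell=\left(\frac{\int K'^2}{\int K^2}\right)^{1/2},\qquad a_n=\sqrt{2\delta\log n},\qquad u_n(y)=a_n+\frac{y+\log(\ell/2\pi)}{a_n}.
\]
The classical critical value is $u_{n,\alpha}=u_n(y_\alpha)$, where $\exp(-2e^{-y_\alpha})=1-\alpha$. Note that
\begin{equation}\label{level}
\frac{\ell}{\pi h}\,e^{-u^2/2}\longrightarrow 2e^{-y}\qquad\mbox{whenever } u=u_n(y)+o(1/a_n).
\end{equation}

A design will be described by a nonzero measure $\mu$ on $\mathbb R$ with $\sup_t\mu([t,t+1])<\infty$. Let $A_\mu(x)=\int K^2(x-t)\,\mu(dt)$. Where $A_\mu(x)>0$, define
\begin{equation}\label{speed}
b_\mu(x)=\frac{\int (KK')(x-t)\,\mu(dt)}{A_\mu(x)},\qquad
v_\mu^2(x)=\frac{\int K'^2(x-t)\,\mu(dt)}{A_\mu(x)}-b_\mu^2(x).
\end{equation}
Equivalently,
\begin{equation}\label{min}
v_\mu^2(x)=\min_{b\in\mathbb R}\ \frac{1}{A_\mu(x)}\int (K'-bK)^2(x-t)\,\mu(dt).
\end{equation}
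Thus $v_\mu$ is the speed of the curve $\gamma_\mu(x)=K(x-\cdot)/\sqrt{A_\mu(x)}$ on the unit sphere of $L^2(\mu)$. Its length is
\[
L_\mu(x_0,x_1)=\int_{x_0}^{x_1}v_\mu(x)\,dx .
\]
If $\mu$ has a density $q$, we use $q$ as the subscript. These speeds and lengths do not change when $\mu$ is multiplied by a constant. For the uniform design $q\equiv1$ we have $b_q=0$ and $v_q=\ell$.

Let $Z_\mu$ be the continuous centered Gaussian process with covariance $\langle\gamma_\mu(x),\gamma_\mu(x')\rangle$, and let $\overline\Phi$ be the standard normal tail function. The upcrossing form of the tube inequality states that
\begin{equation}\label{tube}
P\Big\{\sup_{[x_0,x_1]}|Z_\mu|>u\Big\}\le 2\overline\Phi(u)+\frac{L_\mu(x_0,x_1)}{\pi}\,e^{-u^2/2},\qquad u>0.
\end{equation}
We also need three known results. The first is in Bickel and Rosenblatt (1973, Appendix A) and Leadbetter et al.\ (1983, Section 11.1). The second is the bounded case of Proposition 2.1 of Chernozhukov et al.\ (2017). The third is due to Royen (2014).

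\begin{thm}\label{T1}
(a) Let $Z^0$ be a centered stationary Gaussian process with covariance $e^{-t^2/2}$. If $L\to\infty$ and $Le^{-u^2/2}/\pi\to\tau\in(0,\infty)$, with $u>0$, then $P\{\sup_{[0,L]}|Z^0|\le u\}\to e^{-\tau}$.

\noindent(b) Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^d$, $n\ge4$, with $|\xi_{ij}|\le\beta$ and $\sum_iE\xi_{ij}^2=1$ for all $j$. Let $Z$ be centered Gaussian with the covariance of $\sum_i\xi_i$. Then, for a universal constant $C$,
\[
\sup_u\Big|P\Big\{\max_j\Big|\sum_i\xi_{ij}\Big|\le u\Big\}-P\Big\{\max_j|Z_j|\le u\Big\}\Big|\le C\big(\beta^2\log^7(dn)\big)^{1/6}.
\]
(c) If $Z$ is a centered Gaussian vector and $E_1,E_2$ are closed symmetric convex sets, then $P\{Z\in E_1\cap E_2\}\ge P\{Z\in E_1\}\,P\{Z\in E_2\}$.
\end{thm}

\subsection{The proposed band}
Put $w_i(x)=\Delta_i\,\mathbb I_{\{X_i\in J\}}K((x-X_i)/h)$. The complete-case estimator and its sandwich standard error are given by
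\[
\overline m_n(x)=\frac{\sum_iw_i(x)Y_i}{\sum_iw_i(x)},\qquad
\widehat s_n^{\,2}(x)=\frac{\sum_iw_i^2(x)\,(Y_i-\overline m_n(x))^2}{\big(\sum_iw_i(x)\big)^2},
\]
with $0/0=0$. A mechanism satisfying (\ref{MAR}) may delete all responses in a region, and nothing useful can be said about $m$ there. We therefore fix $0<\varepsilon<1-\delta$ and report the band
\begin{equation}\label{band}
\overline m_n(x)\pm u_{n,\alpha}\,\widehat s_n(x),\qquad x\in S_n:=\Big\{x\in[0,1]:\ \sum_iw_i^2(x)\ge n^{\varepsilon}\Big\}.
\end{equation}
If the triples are iid and $p$ is bounded away from zero, then $S_n=[0,1]$ with probability tending to one. The worst-case coverage of (\ref{band}) is
\[
\mathcal C_n(K)=\inf\,P\big\{|\overline m_n(x)-m(x)|\le u_{n,\alpha}\,\widehat s_n(x)\ \mbox{ for all }x\in S_n\big\},
\]
where the infimum is over all laws in $\mathcal P$ and all mechanisms that satisfy (\ref{MAR}). The indicators may be dependent, and they may be chosen after all the covariates have been seen. The following is our main result.

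\begin{thm}\label{T2}
Let $1/3<\delta<1$.

\noindent(i) If $K(s)$ is proportional to $e^{-s^2/2}$, to $e^{-|s|}$, or to $\sech^k(s)$ for some $k>0$, then $\mathcal C_n(K)\to1-\alpha$.

\noindent(ii) If $K$ is light-tailed, and in particular if it has compact support, then $\mathcal C_n(K)\to0$.
\end{thm}

\noindent
For the kernels in part (i), complete data are therefore asymptotically the least favorable case. The reason is the following deterministic inequality.

\begin{thm}\label{T3}
For every design $\mu$ and all $x_0<x_1$,
\[
\frac{L_\mu(x_0,x_1)}{\ell}\ \le\ x_1-x_0+
\begin{cases}
0, & \mbox{if } K(s)\propto e^{-|s|},\\
1, & \mbox{if } K(s)\propto\sech^k(s),\\
\frac12\{b_\mu(x_1)-b_\mu(x_0)\}, & \mbox{if } K(s)\propto e^{-s^2/2}.
\end{cases}
\]
\end{thm}

\noindent
The main term is sharp, since the left side equals $x_1-x_0$ for the uniform design. Rescaling $K$ only multiplies the boundary term by a constant. Hence Theorem \ref{T2}(i) also holds, with the same proof, for rescaled kernels such as the logistic density $\frac14\sech^2(s/2)$.

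\subsection{The worst-case coverage for a general kernel}
From here to the end of this section the triples are iid and $p\in\mathcal M(p_0)$, the class of all measurable functions from $\mathbb R$ to $[p_0,1]$, where $p_0>0$. For a rough $p$ the bias of $\overline m_n$ can be of order $h$, which is why Theorem \ref{T2} requires $\delta>1/3$. To reach every $\delta>1/5$, let $\widehat\beta_n(x)$ be the least squares slope of $Y_i$ on $X_i$ among the complete cases with $|X_i-x|\le\lambda_n:=n^{-1/5}$. Define
\[
\widehat m_n(x)=\overline m_n(x)-\widehat\beta_n(x)\,\frac{\sum_iw_i(x)(X_i-x)}{\sum_iw_i(x)},\qquad
T_n=\sup_{x\in[0,1]}\frac{|\widehat m_n(x)-m(x)|}{\widehat s_n(x)}.
\]
This is the local linear estimator, except that the slope is fitted on a wider window.

Let $g=f\sigma_0^2$ on $J$ and $g=1$ elsewhere, and put
\begin{equation}\label{kappa}
q_n(t)=p(ht)g(ht),\qquad \kappa_n=\frac{h}{\ell}\,L_{q_n}(0,1/h),\qquad
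\kappa_K(p_0)=\lim_{T\to\infty}\ \sup_{q\in\mathcal M(p_0)}\frac{L_q(0,T)}{\ell\,T}.
\end{equation}
The limit exists because $\sup_qL_q(0,T)$ is nondecreasing and subadditive in $T$. It is nonincreasing in $p_0$, and (\ref{min}) gives $1\le\kappa_K(p_0)\le p_0^{-1/2}$.

\begin{thm}\label{T4}
Let $1/5<\delta<1$ and $y\in\mathbb R$.

\noindent(i) Uniformly over $\mathcal P$ and $p\in\mathcal M(p_0)$,
\[
P\{T_n\le u_n(y)\}-\exp\big(-2\kappa_ne^{-y}\big)\longrightarrow0 .
\]
(ii) For each fixed law in $\mathcal P$ and each fixed $p\in\mathcal M(p_0)$, we have $\kappa_n\to1$.

\noindent(iii) For each fixed law in $\mathcal P$,
\[
\inf_{p\in\mathcal M(p_0)}P\{T_n\le u_{n,\alpha}\}\longrightarrow(1-\alpha)^{\kappa_K(p_0)} .
\]
(iv) For the kernels of Theorem \ref{T3}, $\kappa_K(p_0)=1$, and the infimum in (iii) may also be taken over $\mathcal P$.

\noindent If $\delta>1/3$, all four statements also hold with $\overline m_n$ in place of $\widehat m_n$.
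\end{thm}

\noindent
It remains to describe the exponent. Put $\Gamma_K=\int s^2\{K'^2(s)-\ell^2K^2(s)\}\,ds\big/\int K^2$.

\begin{thm}\label{T5}
(i) If $K>0$ and $K'/K$ is Lipschitz with constant $M$, then $\kappa_K(p_0)\le\sqrt{M/2}\,/\ell$ for every $p_0$.

\noindent(ii) If $K$ is light-tailed, then $\kappa_K(p_0)\to\infty$ as $p_0\to0$.

\noindent(iii) If $\Gamma_K>1/2$, then $\kappa_K(p_0)>1$ for every $p_0<1$.

\noindent(iv) Let $K(s)=(1-s^2)_+^r\,K_0(s)$, where $r\ge1$ and $K_0$ is positive and Lipschitz on $[-1,1]$. Then
\[
\kappa_K(p_0)\sim\frac{\log(1/p_0)}{2\ell\sqrt{2r-1}}\qquad\mbox{as }p_0\to0 .
\]
\end{thm}

\begin{rem}
Theorem \ref{T2}(ii) does not contradict Al-Sharadqah and Mojirsheibani (2018), because the unfavorable selection probabilities oscillate on the scale $h$ and so change with $n$. For a fixed $p$, parts (i) and (ii) of Theorem \ref{T4} give the same Gumbel limit as theirs. No continuity of $p$, $f$ or $\sigma_0$ is needed, $Y$ need not have a density, and no artificial noise is added. When these three functions are continuous, the law of large numbers gives $nh\,\widehat s_n^{\,2}(x)\to\sigma_0^2(x)\int K^2/(pf)(x)$ in probability. The corresponding limit for their estimator has at least $\sigma_0^2+(1-p)m^2$ in place of $\sigma_0^2$. For the same kernel and bandwidth, the band $\widehat m_n\pm u_{n,\alpha}\widehat s_n$ is therefore asymptotically no wider than theirs, and it is narrower wherever $p<1$ and $m\neq0$.
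\end{rem}

\section{Numerical results}
Table \ref{tab} lists the constants for the usual kernels. The entries are exact and come from elementary integrals; no simulation is involved. All five compactly supported kernels have $\Gamma_K>1/2$. For each of them, an arbitrarily small proportion of missing responses can bring the limiting coverage below $1-\alpha$. The proof shows that a sinusoidal selection probability is enough.

\begin{table}[ht]
\centering
\caption{Constants for common kernels. The equivalences hold as $p_0\to0$.}\label{tab}
\vspace{2mm}
\begin{tabular}{llccl}
\toprule
Kernel & Proportional to & $\ell^2$ & $\Gamma_K$ & $\kappa_K(p_0)$\\
\midrule
Laplace & $e^{-|s|}$ & $1$ & $0$ & $=1$\\
Hyperbolic secant & $\sech(s)$ & $1/3$ & $1/3$ & $=1$\\
Logistic (rescaled) & $\sech^2(s)$ & $4/5$ & $2/5$ & $=1$\\
Gaussian & $e^{-s^2/2}$ & $1/2$ & $1/2$ & $=1$\\
\midrule
Triweight & $(1-s^2)_+^3$ & $39/10$ & $16/25$ & $\sim\log(1/p_0)/\sqrt{78}$\\
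Biweight & $(1-s^2)_+^2$ & $3$ & $8/11$ & $\sim\log(1/p_0)/6$\\
Triangular & $(1-|s|)_+$ & $3$ & $7/10$ & $\sim\log(1/p_0)/\sqrt{12}$\\
Epanechnikov & $(1-s^2)_+$ & $5/2$ & $8/7$ & $\sim\log(1/p_0)/\sqrt{10}$\\
Cosine & $\cos(\pi s/2)\,\mathbb I_{\{|s|\le1\}}$ & $\pi^2/4$ & $1$ & $\sim\log(1/p_0)/\pi$\\
\bottomrule
\end{tabular}
\end{table}

The loss of coverage is slow. For a 95\% Epanechnikov band, the limit in Theorem \ref{T4}(iii) is $p_0^{\,c+o(1)}$ as $p_0\to0$, with $c=-\log(0.95)/\sqrt{10}\approx0.016$. So Theorem \ref{T5}(iv) rules out a uniform guarantee, but it also shows that the crude bound $\kappa_K\le p_0^{-1/2}$ greatly overstates the danger.

Theorem \ref{T3} is also useful for finite $n$. Suppose that the errors are independent and normal with arbitrary variances, and that $K\propto\sech^k$. By (\ref{tube}), for every design, the probability that the stochastic error of $\overline m_n$ exceeds $u$ true standard deviations somewhere on $[0,1]$ is at most
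\[
2\overline\Phi(u)+\frac{\ell\,(1+h)}{\pi h}\,e^{-u^2/2}.
\]
For $k=2$ and $h=0.05$, this is below $0.05$ at $u=3.11$. For the uniform design alone, (\ref{tube}) requires $u\approx3.09$.

\section{Concluding remarks}
Compact support of the kernel is usually treated as a technical convenience. When the missing mechanism is arbitrary, it excludes uniform validity of the classical critical value, while the Gaussian, logistic, hyperbolic secant and Laplace kernels retain it. Parts (i) and (ii) of Theorem \ref{T5} place the dividing line between bounded and unbounded exponents at Gaussian tails.

We have not characterized all kernels with $\kappa_K\equiv1$. Those in Theorem \ref{T3} are P\'olya frequency densities, and we do not know whether every even density of this type has the property. Kernels with jumps and multivariate covariates are not covered here.

\section{Appendix: Proofs of Theorems \ref{T2}--\ref{T5}}
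The proofs take seven steps. The letters $c$ and $C$ denote positive constants that may change from line to line.

\vspace{4mm}\noindent
\textbf{STEP 1 (proof of Theorem \ref{T3} and of Theorem \ref{T5}(i)).}
Let $K>0$ and $\psi=K'/K$, and drop the subscript $\mu$. Write $E_x$ for the expectation of a function of $s=x-t$, where $t$ has the law $K^2(x-t)\mu(dt)/A(x)$. Then $b=E_x\psi$ and $v^2=\Var_x\psi$. For the Laplace kernel, $|\psi|=1$ off the origin, so $v\le1=\ell$ a.e., as claimed.

If $\psi$ is Lipschitz, then $(K^2\psi)'=K^2(\psi'+2\psi^2)$ and $A'=2bA$. Differentiating $b$ gives
\begin{equation}\label{riccati}
b'=E_x\psi'+2v^2 .
\end{equation}
For the Gaussian kernel $\psi'=-1$, so $v^2=(1+b')/2$. For $\sech^k$ we have $\psi=-k\tanh$ and $\psi'=-k+\psi^2/k$. Since $E_x\psi^2=v^2+b^2$, equation (\ref{riccati}) becomes
\[
(2k+1)\,v^2=k^2+kb'-b^2 .
\]
Taking $\mu$ to be Lebesgue measure shows that $\ell^2=1/2$ and $\ell^2=k^2/(2k+1)$, respectively. Now use $v\le(\ell^2+v^2)/(2\ell)$. This gives $v\le\ell(1+b'/2)$ in the first case and $v\le\ell(1+b'/(2k))$ in the second. Theorem \ref{T3} follows by integration, since $|b|\le k$ in the second case.

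Under the conditions of Theorem \ref{T5}(i), (\ref{riccati}) gives $2v^2\le M+b'$. Also, $b$ is bounded uniformly over $q\in\mathcal M(p_0)$. By the Cauchy--Schwarz inequality, $L_q(0,T)^2\le T(MT/2+C)$, which proves that statement.

\vspace{4mm}\noindent
\textbf{STEP 2 (extremes of the Gaussian process).}
Fix $0<c_1\le c_2$. Let $q$ be a measurable function, depending on $n$, with $c_1\le q\le c_2$. Put $L=L_q(0,1/h)$ and let $u=u_n(y)+o(1/a_n)$. We show that
\begin{equation}\label{gauss}
P\Big\{\sup_{[0,1/h]}|Z_q|\le u\Big\}=\exp\big(-2e^{-y}hL/\ell\big)+o(1).
\end{equation}
The argument is the usual one of discretization and normal comparison (Leadbetter et al.\ (1983), Li and Shao (2002)), arranged to be uniform in $q$.

By (\ref{min}), $c_1/c_2\le v_q^2/\ell^2\le c_2/c_1$. In view of (\ref{level}), we may pass to a subsequence on which $Le^{-u^2/2}/\pi\to\tau\in(0,\infty)$. We must then show that the probability tends to $e^{-\tau}$.

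Let $\rho_q$ be the correlation function of $Z_q$, and let $\rho_1$ be the one for $q\equiv1$. Since $K\ge0$ and $1-\rho_q^2(x,x')=\min_b\|\gamma_q(x)-b\gamma_q(x')\|^2$, we have
\[
0\le\rho_q\le(c_2/c_1)\rho_1,\qquad 1-\rho_q^2\ge(c_1/c_2)(1-\rho_1^2).
\]
As a function of $x-x'$, $\rho_1$ is continuous, is less than one off the origin, and decays exponentially. Because $K'\in L^2$, the derivative $\gamma_q'$ is uniformly continuous, with a modulus that does not depend on $q$.

Parametrize $Z_q$ by arc length, and call the resulting process on $[0,L]$ simply $Z$. Write the correlation of two of its values at distance $d$ as $\rho=\cos\vartheta$. The facts above show that, uniformly in $n$ and in the two points,
\begin{equation}\label{angle}
\vartheta\le d,\qquad \vartheta/d\to1\ \mbox{ as }d\to0,\qquad 0\le\rho\le Ce^{-cd},\qquad \rho\le1-c(d_0)\ \mbox{ for }d\ge d_0,
\end{equation}
where $c(d_0)>0$ for every $d_0>0$. The corresponding quantities $\rho^0$ and $\vartheta^0$ for the process $Z^0$ of Theorem \ref{T1}(a) also satisfy (\ref{angle}).

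The derivative of a normal density with respect to a covariance is its mixed second derivative in the two corresponding variables (Plackett (1954)). For a standard normal pair with correlation $\cos\vartheta$, this gives
\begin{equation}\label{two}
P\{Z_1\le u<Z_2\}=\frac1{2\pi}\int_0^\vartheta\exp\Big\{-\frac{u^2}{2}\Big(1+\tan^2\frac t2\Big)\Big\}\,dt\ \le\ \frac{\vartheta}{2\pi}e^{-u^2/2}.
\end{equation}
Summing (\ref{two}) over finer and finer grids also proves (\ref{tube}).

\emph{Discretization.} Fix $\eta>0$ and divide $[0,L]$ into $M=\lceil Lu/\eta\rceil$ cells of length $d_*=L/M\sim\eta/u$. Let $U_k$ count the upcrossings of $u$ by the values of $Z$ along the $k$th dyadic refinement of this grid. Then $U_k\ge U_0$. By (\ref{angle}) and (\ref{two}),
\[
EU_k\le\frac{L}{2\pi}e^{-u^2/2},\qquad EU_0\ge\frac{L}{2\pi}e^{-u^2/2}\big(e^{-\eta^2/8}-o(1)\big).
\]
If $Z\le u$ on the grid but $\sup Z>u$, then $U_k-U_0\ge1$ for all large $k$. The same argument applies to $-Z$. Hence replacing $\sup|Z|$ by the maximum over the grid changes the probability in (\ref{gauss}) by at most $\tau\eta^2/8+o(1)$. The same bound holds for $Z^0$.

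\emph{Comparison.} Interpolate linearly between the covariance matrices of $Z$ and $Z^0$ on the grid. By Plackett's identity, the derivative of the probability of the cube $[-u,u]^{M+1}$ with respect to one correlation $\rho\ge0$ is bounded in absolute value by the sum of the bivariate densities at the four points $(\pm u,\pm u)$. This sum is at most $(2/\pi)(1-\rho^2)^{-1/2}e^{-u^2/(1+\rho)}$. Singular matrices are handled by continuity. The two grid probabilities therefore differ by at most
\[
\frac2\pi\sum_{i<j}|\vartheta_{ij}-\vartheta^0_{ij}|\,\exp\Big\{-\frac{u^2}{1+\max(\rho_{ij},\rho_{ij}^0)}\Big\}.
\]
Let $d_0$ be small. For a pair at distance $d\le d_0$, (\ref{angle}) gives $|\vartheta-\vartheta^0|\le\omega(d_0)\,d$, where $\omega(d_0)\to0$ as $d_0\to0$. The exponential factor is then at most $e^{-u^2/2-u^2d^2/16}$. For large $n$, these pairs contribute at most
\[
C\omega(d_0)\,Md_*e^{-u^2/2}\sum_{k\ge1}ke^{-k^2\eta^2/17}\le C_\eta\,\omega(d_0).
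\]
For the other pairs $|\vartheta-\vartheta^0|\le Ce^{-cd}$, so they contribute at most $CMd_*^{-1}e^{-u^2/(2-c(d_0))}$. This tends to zero because $Md_*^{-1}=O(u^2e^{u^2/2})$. Let $n\to\infty$, then $d_0\to0$, and then $\eta\to0$. Theorem \ref{T1}(a) now gives (\ref{gauss}).

\vspace{4mm}\noindent
\textbf{STEP 3 (linearization).}
Assume only (\ref{MAR}), and let $\mathcal F_n$ be the $\sigma$-field generated by all the $X_i$ and $\Delta_i$. Given $\mathcal F_n$, the errors $e_i=Y_i-m(X_i)$ are independent and centered, are bounded by $2B$, and have variances $\sigma_i^2=\sigma_0^2(X_i)$. Put
\[
N(x)=\sum_iw_i^2(x)\sigma_i^2,\qquad W_n(x)=N(x)^{-1/2}\sum_iw_i(x)e_i .
\]
By Assumption (A), $N$ is comparable to $\sum_iw_i^2$, so $N\ge cn^\varepsilon$ on $S_n$. ``With high probability'' will mean with probability tending to one, uniformly over the laws and mechanisms under discussion. We write $U\lesssim V$ if, with high probability, $|U|\le(\log n)^CV$ for all $x\in S_n$.

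Let $G_n$ consist of the leftmost point of $S_n$ in each interval $[jn^{-3},(j+1)n^{-3}]$ that meets $S_n$. This set is determined by $\mathcal F_n$. The sums $\sum w_ie_i$, $\sum w_i^2e_i^2$ and $N$ have Lipschitz constants $O(n/h)$, so they change by $O(1/n)$ over a distance $n^{-3}$. Since $|W_n|\le C\sqrt n$, it follows that
\begin{equation}\label{grid}
\sup_{S_n}|W_n|=\max_{G_n}|W_n|+O(n^{-1/2}).
\end{equation}
Hoeffding's inequality given $\mathcal F_n$, a union bound over $G_n$ and the same Lipschitz bounds yield
\begin{equation}\label{hoeff}
\sum_iw_ie_i\lesssim N^{1/2},\qquad \sum_iw_i^2(e_i^2-\sigma_i^2)\lesssim N^{1/2}.
\end{equation}

By Assumption (D), there is a $C_0$ such that $w_i(x)\le n^{-3}$ whenever $|X_i-x|>C_0h\log n$. By Bernstein's inequality and Assumption (B), the number of remaining indices is $\lesssim nh$. Hence, for $j=1,2$,
\begin{equation}\label{local}
cN\le\sum_iw_i\lesssim(nhN)^{1/2},\qquad \sum_iw_i|X_i-x|^j\lesssim h^j\sum_iw_i .
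\end{equation}
The same splitting gives the deterministic bound
\begin{equation}\label{local2}
\sum_iw_i^2\sigma_i^2\,|X_i-x|\le C\,h\,(\log n)\,N\qquad\mbox{on }S_n .
\end{equation}
From (\ref{hoeff}) and (\ref{local}) we get $\overline m_n-m\lesssim n^{-\varepsilon/2}+h$. Moreover,
\[
(Y_i-\overline m_n(x))^2=e_i^2+O\big(|X_i-x|+|\overline m_n(x)-m(x)|\big).
\]
Together with (\ref{hoeff}) and (\ref{local2}), this shows that $(\sum w_i)^2\,\widehat s_n^{\,2}/N-1\lesssim n^{-\varepsilon/2}+h$. By (\ref{local}), we also have $(\overline m_n-m)\sum w_i-\sum w_ie_i\lesssim h(nhN)^{1/2}$. If $\delta>1/3$, we conclude that
\begin{equation}\label{lin1}
\frac{\overline m_n-m}{\widehat s_n}-W_n\ \lesssim\ n^{-\varepsilon/2}+h+(nh^3)^{1/2}=O(n^{-c}).
\end{equation}

Now suppose that the triples are iid with $p\in\mathcal M(p_0)$. Then, for $x\in[0,1]$,
\[
EN(x)=nh\int_{J/h}K^2(x/h-t)\,q_n(t)\,dt,
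\]
which is of exact order $nh$. Apply Bernstein's inequality on the grid $\{jn^{-3}\}$ and use the Lipschitz bound. With high probability,
\begin{equation}\label{bern}
\sup_{[0,1]}|N/EN-1|\le n^{-c},\qquad\mbox{and hence}\qquad S_n=[0,1].
\end{equation}

With high probability, both outer thirds of every window $[x-\lambda_n,x+\lambda_n]$ contain at least $cn\lambda_n$ complete cases. The centered sum of squares of the covariates used in $\widehat\beta_n(x)$ is then at least $cn\lambda_n^3$. The least squares slope of the values $m(X_i)$ is a weighted average of difference quotients of $m$, so it is within $B\lambda_n$ of $m'(x)$. The slope of the errors is $\lesssim(n\lambda_n^3)^{-1/2}$, by Hoeffding's inequality and a union bound over the at most $n^2$ possible index sets. Thus $\widehat\beta_n-m'\lesssim n^{-1/5}$. Taylor's formula and (\ref{local}) now give
\[
(\widehat m_n-m)\sum_iw_i-\sum_iw_ie_i\lesssim(hn^{-1/5}+h^2)(nhN)^{1/2}.
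\]
Therefore, for every $\delta>1/5$,
\begin{equation}\label{lin2}
\frac{\widehat m_n-m}{\widehat s_n}-W_n\ \lesssim\ n^{-\varepsilon/2}+h+n^{3/10-3\delta/2}=O(n^{-c}).
\end{equation}

\vspace{2mm}\noindent
\textbf{STEP 4 (proof of Theorem \ref{T4}).}
Put $x_j=jn^{-3}$, $0\le j\le n^3$, and $\xi_{ij}=w_i(x_j)e_i/\sqrt{EN(x_j)}$. By (\ref{grid}), (\ref{hoeff}), (\ref{bern}) and (\ref{lin2}), with high probability $T_n$ is within $n^{-c}$ of $\max_j|\sum_i\xi_{ij}|$. For $\overline m_n$, use (\ref{lin1}) in place of (\ref{lin2}).

Since $|\xi_{ij}|\le C(nh)^{-1/2}$, Theorem \ref{T1}(b) applies with an error that tends to zero. The Gaussian vector is $(Z_{\widetilde q}(x_j/h))_j$, where $\widetilde q=q_n\mathbb I_{J/h}$. Represent both $Z_{\widetilde q}$ and $Z_{q_n}$ in the form
\[
Z_q(x)=A_q(x)^{-1/2}\int K(x-t)\sqrt{q(t)}\,d\mathbb W(t),
\]
with the same Brownian motion $\mathbb W$. At each $x_j/h$ their difference has standard deviation $O(e^{-c/h})$. The increments of $Z_{q_n}(\cdot/h)$ have standard deviation at most $Cn|x-x'|$. By Dudley's entropy bound, the largest increment over distances $n^{-3}$ has mean $O(n^{-2}\sqrt{\log n})$. So, with high probability, $\max_j|Z_{\widetilde q}(x_j/h)|$ is within $1/n$ of $\sup_{[0,1/h]}|Z_{q_n}|$.

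All these shifts are $o(1/a_n)$, and $p_0B^{-2}\le q_n\le B^3$. Thus (\ref{gauss}) applies along any sequence of laws and selection probabilities, which proves (i).

For densities between two fixed positive constants, $A_q$ and $v_q$ are bounded away from zero and infinity. Hence $v_q(x)$ is a Lipschitz function of the three integrals that define it in (\ref{speed}). Compare $q_n$ with the density $t\mapsto g(x)p(ht)$, whose speed is that of $p(h\,\cdot)$. This gives
\[
\Big|\kappa_n-\frac h\ell L_{p(h\cdot)}(0,1/h)\Big|\le C\int(K^2+K'^2)(s)\int_0^1|g(x-hs)-g(x)|\,dx\,ds .
\]
The right side does not involve $p$. It tends to zero by dominated convergence and the continuity of translation in $L^1$. As $p$ ranges over $\mathcal M(p_0)$, so does $p(h\,\cdot)$. Therefore $\sup_p\kappa_n\to\kappa_K(p_0)$, and (iii) follows from (i). The same estimate, with the pair $(p,g)$ replaced by $(1,pg)$, proves (ii).

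Finally, $b_q$ is uniformly bounded for densities between fixed positive constants. For the kernels of Theorem \ref{T3}, this gives $\kappa_K(p_0)=1$ and $\kappa_n\le1+Ch$, uniformly over $\mathcal P$ and $\mathcal M(p_0)$. Together with (i) and (ii), this proves (iv).

\vspace{4mm}\noindent
\textbf{STEP 5 (proof of Theorem \ref{T5}(ii) and (iii)).}
If $q\in\mathcal M(p_0)$ is periodic, then $\ell\kappa_K(p_0)$ is at least the mean of $v_q$ over a period. If $q$ is even, then so is $v_q$.

For (ii), fix $\theta>0$ and take $q(t)=\exp\{-\theta\dist(t,2R\mathbb Z)\}$, which belongs to $\mathcal M(e^{-\theta R})$. Let $x\in[\sqrt R,R-\sqrt R]$. The ratio $q(x-s)/q(x)$ equals $e^{\theta s}$ for $|s|\le\sqrt R$, and it never exceeds $e^{\theta|s|}$. Hence, as $R\to\infty$, uniformly in such $x$,
\[
v_q^2(x)\longrightarrow\min_b\frac{\int(K'-bK)^2(s)\,e^{\theta s}\,ds}{\int K^2(s)\,e^{\theta s}\,ds}=\frac{\int K_\theta'^2}{\int K_\theta^2}=:V(\theta),\qquad K_\theta(s)=K(s)e^{\theta s/2}.
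\]
The equality holds because $\int K_\theta K_\theta'=0$. It follows that $\lim_{p_0\to0}\ell\kappa_K(p_0)\ge\sqrt{V(\theta)}$.

Put $\Lambda(\theta)=\log\int K_\theta^2$. The density proportional to $K_\theta^2$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$. Apply the Cauchy--Schwarz inequality to $\int K_\theta^2=-2\int(s-\Lambda'(\theta))K_\theta K_\theta'$. This gives Heisenberg's inequality $V(\theta)\ge1/(4\Lambda''(\theta))$. For a light-tailed kernel $\Lambda(\theta)=o(\theta^2)$ as $\theta\to\infty$, so $\inf_{\theta>0}\Lambda''(\theta)=0$. Thus $V$ is unbounded, which proves (ii).

For (iii), take $q(t)=(1+\eta\cos\omega t)/(1+\eta)$, which belongs to $\mathcal M(p_0)$ for small $\eta>0$. Put
\[
\phi_0=\frac{\int K^2(s)\cos\omega s\,ds}{\int K^2},\qquad \phi_1=\frac{\int K'^2(s)\cos\omega s\,ds}{\int K'^2}.
\]
Since $K$ is even and $b_q=A_q'/(2A_q)$,
\[
\frac{v_q^2(x)}{\ell^2}=\frac{1+\eta\phi_1\cos\omega x}{1+\eta\phi_0\cos\omega x}-\frac{\eta^2\phi_0^2\,\omega^2\sin^2\omega x}{4\ell^2(1+\eta\phi_0\cos\omega x)^2}.
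\]
Expand the square root in $\eta$. The mean of $v_q/\ell$ over a period is $1-\eta^2H(\omega)/16+O(\eta^3)$, where
\[
H(\omega)=(\phi_1-\phi_0)^2+4\phi_0(\phi_1-\phi_0)+\phi_0^2\,\omega^2/\ell^2 .
\]
As $\omega\to0$, we have $\phi_0=1+O(\omega^2)$ and $\phi_1-\phi_0=-\Gamma_K\omega^2/(2\ell^2)+O(\omega^4)$. Hence $H(\omega)=(1-2\Gamma_K)\omega^2/\ell^2+O(\omega^4)$. If $\Gamma_K>1/2$, choose $\omega$ with $H(\omega)<0$, and then choose $\eta$ small. The mean then exceeds one.

\vspace{4mm}\noindent
\textbf{STEP 6 (proof of Theorem \ref{T5}(iv)).}
Fix $0<\eta<1$. In this step, constants may depend on $K$ and $\eta$, but not on $p_0$ or $q$.

\emph{Lower bound.} Put $\theta=\eta^{-1}\log(1/p_0)$ and
\[
q(t)=\max\big\{p_0,\ \exp\big(-\theta\dist(t,(2+2\eta)\mathbb Z)\big)\big\}.
\]
Let $x+1\in[-\eta+\eta^2,0]$. For $0\le z\le2$ we have
\[
q(x+1-z)=q(x+1)\max\{e^{-\theta z},\iota\},\qquad \iota=p_0/q(x+1)\le e^{-\theta\eta^2}.
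\]
As $z\downarrow0$, $K(z-1)\sim c_0z^r$ and $K'(z-1)\sim c_0rz^{r-1}$, where $c_0=2^rK_0(-1)$. Divide the integrals of $K^2$, $KK'$ and $K'^2$ in (\ref{speed}) by $c_0^2\,q(x+1)$. As $\theta\to\infty$, uniformly in such $x$, the results are equivalent to
\[
\Gamma(2r+1)\,\theta^{-2r-1},\qquad r\,\Gamma(2r)\,\theta^{-2r},\qquad r^2\,\Gamma(2r-1)\,\theta^{-2r+1},
\]
respectively, where $\Gamma(\cdot)$ is the gamma function. Therefore
\[
v_q^2(x)\sim\theta^2\Big(\frac{r}{2(2r-1)}-\frac14\Big)=\frac{\theta^2}{4(2r-1)} .
\]
These points $x$ and their mirror images fill a set of length $2\eta(1-\eta)$ in the period $[-1-\eta,1+\eta]$. Hence
\begin{equation}\label{lower}
\ell\,\kappa_K(p_0)\ge(1+o(1))\,\frac{1-\eta}{1+\eta}\cdot\frac{\log(1/p_0)}{2\sqrt{2r-1}} .
\end{equation}

\emph{Upper bound.} Let $q\in\mathcal M(p_0)$ be arbitrary and let $I=[-1+\eta,1-\eta]$. As $x$ crosses $I$, points $t>0$ can only enter the support of $K(x-\cdot)$, and points $t<0$ can only leave it. We treat the two sets separately. Let $A_\pm,b_\pm,v_\pm,\gamma_\pm$ correspond to the densities $q_\pm(t)=q(t)\mathbb I_{\{\pm t>0\}}$. On $I$ we have $A_\pm\ge cp_0$.

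For $x\in I$ and $t>0$, we have $s=x-t<1-\eta$. On $(-1,1-\eta]$,
\[
\psi(s)=\frac{K'(s)}{K(s)}=\zeta(s)+O(1),\qquad \zeta(s)=\frac r{1+s}\ge\frac r2,\qquad \zeta'=-\frac{\zeta^2}r .
\]
Define $E_x$ as in Step 1, using $q_+$. Let $\beta(x)$ and $\tau(x)$ be the mean and the standard deviation of $\zeta$ under $E_x$. Then $b_+=\beta+O(1)$ and $v_+=\tau+O(1)$. Because $r\ge1$, the function $K^2\zeta$, extended by zero, is Lipschitz on $(-\infty,1-\eta]$. So we may differentiate under the integral sign to get
\[
\beta'=2\Cov_x(\zeta,\psi)-\frac{\tau^2+\beta^2}{r}\ \ge\ \Big(2-\frac1r\Big)\tau^2-C\tau-\frac{\beta^2}r .
\]
Completing the square, we find a constant $C_1$ with $(\sqrt{2r-1}\,\tau-C_1)^2\le r\beta'+\beta^2+C_1^2$. Now apply the inequality $z\le\beta/2+z^2/(2\beta)$ to $z=\sqrt{2r-1}\,\tau-C_1$. Using $\beta\ge r/2$ and $(\log A_+)'=2b_+$, we obtain
\[
\sqrt{2r-1}\;v_+\le\beta+\frac{r\beta'}{2\beta}+C\le\frac12\big(\log(A_+\beta^r)\big)'+C .
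\]
On $I$, Jensen's inequality gives $cp_0\le A_+\beta^r\le\int_{-1}^1K^2\zeta^r\le C$. Consequently
\[
\int_Iv_+\le\frac{\log(1/p_0)}{2\sqrt{2r-1}}+C .
\]
By reflection, the same bound holds for $v_-$.

To combine the two parts, write $\gamma_q=\gamma_+\sin\chi+\gamma_-\cos\chi$, where $\tan\chi=\sqrt{A_+/A_-}$ and $0<\chi<\pi/2$, and where $\gamma_\pm$ are extended by zero to the other half-line. Then $v_q\le v_++v_-+|\chi'|$. Since $b_+\ge-C$ and $b_-\le C$,
\[
\chi'=(b_+-b_-)\sin\chi\cos\chi\ge-C .
\]
As $\chi$ is bounded, this implies $\int_I|\chi'|\le C$. Thus $\int_Iv_q\le\log(1/p_0)/\sqrt{2r-1}+C$. The class $\mathcal M(p_0)$ is invariant under translation, so the bound holds on every interval of length $2-2\eta$. Hence
\[
\ell\,\kappa_K(p_0)\le\frac1{1-\eta}\cdot\frac{\log(1/p_0)}{2\sqrt{2r-1}}+C .
\]
Combine this with (\ref{lower}), let $p_0\to0$, and then let $\eta\to0$.

\vspace{4mm}\noindent
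\textbf{STEP 7 (proof of Theorem \ref{T2}).}
For part (i), condition on $\mathcal F_n$. If $S_n$ is empty there is nothing to cover, so assume that it is not. The conditional covariance of $W_n(x)$ is that of $Z_\mu(x/h)$, where $\mu$ puts mass $\Delta_i\mathbb I_{\{X_i\in J\}}\sigma_i^2$ at $X_i/h$. On $S_n$ the summands of $W_n$ are bounded by $Cn^{-\varepsilon/2}$. Put $x_0=h^{-1}\min S_n$ and $x_1=h^{-1}\max S_n$. Theorem \ref{T1}(b) gives, for every $u$,
\begin{equation}\label{cond}
P\Big\{\max_{G_n}|W_n|\le u\,\Big|\,\mathcal F_n\Big\}\ge P\Big\{\sup_{[x_0,x_1]}|Z_\mu|\le u\,\Big|\,\mathcal F_n\Big\}-o(1),
\end{equation}
where the $o(1)$ term is deterministic and uniform. The process $Z_\mu$ is defined on all of $[x_0,x_1]$ because $K>0$.

For the Gaussian kernel, (\ref{local2}) shows that $|b_\mu(x_0)|+|b_\mu(x_1)|\le C\log n$. So for all the kernels in (i), and whatever the pattern of missing responses, Theorem \ref{T3} gives
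\[
L_\mu(x_0,x_1)\le\ell\,(h^{-1}+C\log n).
\]
Take $u=u_{n,\alpha}-n^{-c}$, with $c$ small, and cut $[x_0,x_1]$ into $M=\lceil1/h\rceil$ pieces of equal arc length. Theorem \ref{T1}(c) extends to suprema by continuity of the paths. Together with (\ref{tube}), it shows that the probability on the right of (\ref{cond}) is at least
\[
\Big(1-2\overline\Phi(u)-\frac{\ell\,(h^{-1}+C\log n)}{\pi M}\,e^{-u^2/2}\Big)^M .
\]
This tends to $1-\alpha$, by (\ref{level}) and because $M\overline\Phi(u)=O(1/u)$. With (\ref{grid}) and (\ref{lin1}), we obtain $\liminf_n\mathcal C_n(K)\ge1-\alpha$. For the reverse inequality, take $p\equiv1$ and any fixed law in $\mathcal P$. The coverage then tends to $1-\alpha$, by (\ref{bern}) and parts (i) and (ii) of Theorem \ref{T4}.

For part (ii), every iid mechanism with $p\in\mathcal M(p_0)$ satisfies (\ref{MAR}). By (\ref{bern}) and Theorem \ref{T4}(iii) for $\overline m_n$,
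\[
\limsup_n\,\mathcal C_n(K)\le(1-\alpha)^{\kappa_K(p_0)}\qquad\mbox{for every }p_0>0 .
\]
By Theorem \ref{T5}(ii), the right side tends to zero as $p_0\to0$. \hfill$\Box$

\vspace{8mm}
\noindent{\Large\bf References}

{\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Al-Sharadqah, A., Mojirsheibani, M.: A simple approach to construct confidence bands for a regression function with incomplete data. arXiv:1812.03150 (2018)

Aronow, P.M., Lopatto, P.: Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309 (2026)

Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. Ann. Statist. 1, 1071--1095 (1973)

Cai, L., Gu, L., Wang, Q., Wang, S.: Simultaneous confidence bands for nonparametric regression with missing covariate data. Ann. Inst. Statist. Math. 73, 1249--1279 (2021)

Chernozhukov, V., Chetverikov, D., Kato, K.: Anti-concentration and honest, adaptive confidence bands. Ann. Statist. 42, 1787--1818 (2014)

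Chernozhukov, V., Chetverikov, D., Kato, K.: Central limit theorems and bootstrap in high dimensions. Ann. Probab. 45, 2309--2352 (2017)

Efron, B.: Tweedie's formula and selection bias. J. Amer. Statist. Assoc. 106, 1602--1614 (2011)

Hotelling, H.: Tubes and spheres in $n$-spaces, and a class of statistical problems. Amer. J. Math. 61, 440--460 (1939)

Johnston, G.J.: Probabilities of maximal deviations for nonparametric regression function estimates. J. Multivariate Anal. 12, 402--414 (1982)

Kuriki, S., Wynn, H.P.: Optimal experimental design that minimizes the width of simultaneous confidence bands. Electron. J. Stat. 13, 1099--1134 (2019)

Leadbetter, M.R., Lindgren, G., Rootz\'en, H.: Extremes and Related Properties of Random Sequences and Processes. Springer, New York (1983)

Lee, S., Okui, R., Whang, Y.-J.: Doubly robust uniform confidence band for the conditional average treatment effect function. J. Appl. Econometrics 32, 1207--1225 (2017)

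Li, W.V., Shao, Q.-M.: A normal comparison inequality and its applications. Probab. Theory Related Fields 122, 494--508 (2002)

Liero, H.: On the maximal deviation of the kernel regression function estimate. Series Statistics 13, 171--182 (1982)

Malajovich, G.: On the expected number of real roots of polynomials and exponential sums. arXiv:2204.06081 (2022)

Mathis, L.: Real Gaussian exponential sums via a real moment map. arXiv:2411.11345 (2024)

Mojirsheibani, M.: On the maximal deviation of kernel regression estimators with NMAR response variables. Statist. Papers 63, 1677--1705 (2022)

Naiman, D.Q.: Conservative confidence bands in curvilinear regression. Ann. Statist. 14, 896--906 (1986)

Plackett, R.L.: A reduction formula for normal multivariate integrals. Biometrika 41, 351--360 (1954)

Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. 48, 139--145 (2014)

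Sun, J., Loader, C.R.: Simultaneous confidence bands for linear regression and smoothing. Ann. Statist. 22, 1328--1345 (1994)

}
\end{document}
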